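\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,cite,fullpage,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mapA}{\mathbb{A}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\trace}{\operatorname{Tr}}
\numberwithin{equation}{section}

\title{Phase Retrieval via a Dark Pixel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cand\`es, Eldar, Strohmer and Voroninski designed three diffraction
patterns which determine a signal with nonvanishing Fourier transform,
up to global phase, exactly when the modulation frequency is coprime to
the signal length. This note gives a proof in which no phase is
computed. Two signals that agree under the three illuminations also
agree under a fourth, chosen to make a given pixel dark, and a zero
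intensity is a linear equation. This one step proves both directions of
the theorem. It also settles the case of a transform with zeros, where
the original statement needs a correction. Read with vectors in place
of scalars, the same lines show that the semidefinite relaxation is
exact.
\end{abstract}

\section{Introduction}

\subsection{The three-pattern problem}

A diffraction pattern records the squared modulus of the Fourier
transform of a signal $x\in\C^n$, and one pattern rarely determines
$x$. Cand\`es, Eldar, Strohmer and Voroninski \cite{CESV} proposed
recording two more, in which $x$ interferes with a copy of itself
modulated at frequency $s$. Their main theorem
\cite[Theorem 3.1]{CESV} says that if $\hat x$ has no zeros, then these
data determine $x$ up to global phase if and only if $\gcd(s,n)=1$. It
adds a consequence for their convex method, PhaseLift, and a negative
statement about transforms with zeros. We treat all three assertions.

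\subsection{Main approaches to uniqueness}

The usual proofs begin by reconstructing the relative phase of
neighboring Fourier coefficients. In \cite{CESV}, one passes to polar
coordinates, solves for the cosine and sine of each phase difference,
fixes one phase and calculates the others in turn. Beinert
\cite{Beinert} follows this route for more general interference
measurements. Related schemes obtain the relative phases from a
polarization identity \cite{ABFM}, or by reconstructing and factoring
$2\times2$ matrices \cite{PYB}. In \cite{CESV}, the two negative
assertions are then argued separately, by observing where the
calculation stops.

Exactness of the semidefinite relaxation, without an assumption on the
rank of its output, came later. For measurements of this type it has
been proved with a weighted graph Laplacian \cite{DJ}, with Schur
complements \cite{BDK}, and with a dual certificate
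\cite[Corollary 4.1]{SJH}.

\subsection{The dark pixel argument}

We compare two signals with the same data, and use two observations.
\begin{itemize}
\item {\em Three illuminations control a whole family.} The
  illuminations are $1+ze^{i2\pi st/n}$ with $z=0,1,-i$. Once two
  signals give the same pattern at $z=0$, the difference of their
  patterns is real-linear in $z$. If it vanishes at $1$ and $-i$, it
  vanishes for every $z$.
\item {\em A dark pixel has no phase to lose.} We may therefore choose
  $z$ so that the first signal has intensity zero at a given pixel. The
  second must have intensity zero there too, and this is a linear
  equation.
\end{itemize}
The proof in \cite{CESV} is already short. What the present one removes
is its computational part: the polar coordinates, the two trigonometric
formulas and the recursion for the phases. The two negative assertions
come from the same equivalence as the positive one, and the relaxation
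needs no additional tool.

\subsection{Precedents}

The ingredients are classical. Linearity of the cross term in a squared
norm is the fact behind polarization. It is also the fact behind
trilateration, which has been applied to phase retrieval in
\cite{JLZ,NYCS}. That trilateration remains valid when the competitor
lies in a larger space is well known in rigidity theory; see
\cite[Lemma 4.1]{CGT}. The null vector method \cite{CFL} treats weak
intensities as approximate linear equations. The square in
\eqref{eq:dark} below is, up to a positive factor, one edge term of the
quadratic forms used in \cite{DJ,SJH}, and these two papers are the
closest to our argument. Connectivity of a graph attached to the signal
is a familiar uniqueness criterion \cite{ABFM,DJ,CDDL}.

The contribution here is the shortcut of choosing a dark illumination,
which I have not seen used for this theorem. I do not claim the
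connectivity criterion or the exactness of the relaxation as new. None
of the cited results is used in the proofs.

\section{Methodology}

\subsection{Structured illumination}

Indices are taken in $\Z_n=\Z/n\Z$. Let $F$ be the unitary discrete
Fourier transform, and write
$\hat x[k]=(Fx)[k]=n^{-1/2}\sum_t x[t]e^{-i2\pi kt/n}$. Fix an integer
$s$ and let $D=\diag(e^{i2\pi t/n})$. Modulation by $D^s$ shifts the
transform by $s$. Hence the illumination $M_z=I+zD^s$, $z\in\C$,
produces at pixel $k$ the intensity
\begin{equation}\label{eq:P}
  P_x(k,z)=|(FM_zx)[k]|^2=|\hat x[k]+z\,\hat x[k-s]|^2 .
\end{equation}
The data of \cite{CESV} are the $3n$ numbers
\begin{equation}\label{eq:data}
  \mapA(x)=\bigl(P_x(k,z)\bigr)_{k\in\Z_n,\; z\in\{0,1,-i\}} .
\end{equation}
We call $x$ {\em recoverable} if every $y\in\C^n$ with
$\mapA(y)=\mapA(x)$ equals $x$ times a scalar of modulus one.

\subsection{Lifting}

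An $n\times n$ matrix $X$ is {\em feasible} if
\begin{equation}\label{eq:feasible}
  X\succeq0,\qquad (FM_zXM_z^*F^*)_{kk}=P_x(k,z)
  \quad\text{for } k\in\Z_n,\ z\in\{0,1,-i\}.
\end{equation}
Thus $yy^*$ is feasible exactly when $\mapA(y)=\mapA(x)$. PhaseLift
minimizes $\trace(X)$ over the feasible set, and its reweighted version
minimizes a sequence of weighted traces over the same set. We only need
to know that both return feasible matrices.

\section{Theory}

Make $\Z_n$ into a graph by joining each $k$ to $k-s$, and let $S$ be
the subgraph induced on $\{k:\hat x[k]\ne0\}$. The empty graph counts
as connected.

\begin{theorem}\label{teo:1D}
Let $x\in\C^n$.
\begin{enumerate}
\item[(a)] If $\hat x$ has no zeros, then $x$ is recoverable if and
  only if $\gcd(s,n)=1$. In that case, any rank-one output of PhaseLift
  or of its reweighted version equals $xx^*$.
\item[(b)] In general, $x$ is recoverable if and only if $S$ is
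  connected. In particular, $x$ is not recoverable if $s\not\equiv0$
  and $\hat x$ has exactly two zeros $k,k'$, with
  $k-k'\not\equiv\pm s \pmod n$.
\end{enumerate}
\end{theorem}

Part (a) is the first paragraph of \cite[Theorem 3.1]{CESV}. The second
paragraph of that theorem asserts failure whenever $\hat x$ has zeros
$k,k'$ with $k-k'\not\equiv s$. This is false as printed, even with
$\pm s$ in place of $s$. For $n=4$, $s=1$ and $\hat x=(1,0,0,0)$, the
zeros $1$ and $3$ differ by $2$, yet the first pattern alone determines
$x$ up to global phase. Part (b) gives the exact condition, and it
includes the case of exactly two zeros worked out in \cite{CESV}. When
$\gcd(s,n)=1$, it says that recovery fails precisely when the zeros are
not consecutive in the cyclic order $0,s,2s,\ldots$

As noted in \cite{CESV}, a random mask removes the zeros. Let $W$ be a
known diagonal matrix with independent $\mathcal N(0,1)$ entries. For
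$x\neq0$, each Fourier coefficient of $Wx$ is a nonzero real-linear
function of these entries, so almost surely none vanishes. Also, $W$ is
almost surely invertible. Since $x=0$ is determined by the first
pattern, part (a) gives the following.

\begin{corollary}
If $\gcd(s,n)=1$, then for each $x$ the data $\mapA(Wx)$ almost surely
determine $x$ up to global phase.
\end{corollary}

For an image $x\in\C^{n_1\times n_2}$, take indices in
$\Z_{n_1}\times\Z_{n_2}$, let $F$ be the two-dimensional transform, and
let $D^s$ be multiplication by $e^{i2\pi(s_1t_1/n_1+s_2t_2/n_2)}$, where
$s=(s_1,s_2)$. Formula \eqref{eq:P} and the definitions after it carry
over. The next statement is \cite[Theorem 3.3]{CESV}.

\begin{theorem}\label{teo:2D}
If $x\in\C^{n_1\times n_2}$ and $\hat x$ has no zeros, then $x$ is
recoverable if and only if
\[
  \gcd(s_1,n_1)=\gcd(s_2,n_2)=\gcd(n_1,n_2)=1 .
\]
In that case, any rank-one output of either algorithm equals $xx^*$.
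\end{theorem}

\subsection{Proof of Theorem \ref{teo:1D}}\label{sec:proof}

A signal $y$ has the same first pattern as $x$ exactly when
$\hat y[k]=c[k]\hat x[k]$ for some numbers $c[k]$ of modulus one. Take
such a $y$, fix $k$, put $a=\hat x[k]$ and $b=\hat x[k-s]$, and consider
\begin{equation}\label{eq:h}
  h(z)=P_y(k,z)-P_x(k,z)=|a\,c[k]+zb\,c[k-s]|^2-|a+zb|^2 .
\end{equation}
The terms $|a|^2$ and $|zb|^2$ cancel, so $h$ is linear over $\R$. The
other two patterns agree at $k$ exactly when $h(1)=h(-i)=0$, that is,
when $h\equiv0$. This clearly holds if $ab=0$ or $c[k]=c[k-s]$. It fails
otherwise, because at the dark illumination $z=-a/b$,
\begin{equation}\label{eq:dark}
  h(-a/b)=|a|^2\,\bigl|c[k]-c[k-s]\bigr|^2 .
\end{equation}
Therefore
\begin{equation}\label{eq:fiber}
  \mapA(y)=\mapA(x)\quad\Longleftrightarrow\quad
  c\text{ is constant on each component of }S .
\end{equation}

Everything follows from \eqref{eq:fiber}. If $S$ is connected, $x$ is
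recoverable. If not, changing the sign of $\hat x$ on one component
gives a signal with the same data which is not a multiple of $x$. When
$\hat x$ has no zeros, $S$ is connected exactly when $s$ generates
$\Z_n$, that is, when $\gcd(s,n)=1$. A feasible matrix of rank one is
$yy^*$ with $\mapA(y)=\mapA(x)$, and so it then equals $xx^*$.

For the last sentence of (b), $S$ is obtained from $\Z_n$ by deleting
two nonadjacent vertices. If $\gcd(s,n)=1$, this cuts a cycle into two
nonempty arcs. Otherwise $\Z_n$ already has several components. Each
contains two distinct adjacent vertices, since $s\not\equiv0$, and so
none is deleted entirely. In both cases $S$ is disconnected. \qed

\subsection{Proof of Theorem \ref{teo:2D}}

The proof of \eqref{eq:fiber} used only \eqref{eq:P}. Hence $x$ is
recoverable exactly when $s$ generates $\Z_{n_1}\times\Z_{n_2}$, and the
rank-one assertion follows as before. For $s$ to generate, each $s_j$
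must generate $\Z_{n_j}$, which means $\gcd(s_j,n_j)=1$. In that case
$s$ has order $\operatorname{lcm}(n_1,n_2)$, and this equals $n_1n_2$
exactly when $\gcd(n_1,n_2)=1$. \qed

\subsection{Extensions}

The proofs above are complete without the following remarks.

\paragraph{The rank assumption is unnecessary.}
If $S$ is connected, then $xx^*$ is the only feasible matrix. Indeed,
write a feasible $X$ as $YY^*$, let $\hat y[k]$ be row $k$ of $FY$, and
read $|\cdot|$ as the Euclidean norm. The constraints
\eqref{eq:feasible} become
\[
  |\hat y[k]+z\,\hat y[k-s]|^2=P_x(k,z),\qquad z\in\{0,1,-i\}.
\]
Taking $z=0$ gives $\hat y[k]=\hat x[k]c[k]$ with unit row vectors
$c[k]$. The function $h$ in \eqref{eq:h} is again real-linear and
vanishes at $1$ and $-i$, so \eqref{eq:dark} gives $c[k]=c[k-s]$ on each
edge of $S$. Thus $FY=\hat x\,c$ for a single unit row vector $c$, and
$X=x\,cc^*x^*=xx^*$.

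\paragraph{Several modulations.}
Suppose the two interference patterns are recorded for each of several
shifts $s$, in any dimension. Join $k$ to $k-s$ for each of these
shifts. Then \eqref{eq:fiber} holds with the same proof. In particular,
a signal with nonvanishing transform is recoverable exactly when the
shifts generate the frequency group, as in \cite[Section 3.3]{CESV}.

\paragraph{Reconstruction.}
The algorithm of \cite{CESV} amounts to locating the dark illuminations.
For $|z|=1$, put
\[
  \ell(z)=P_x(k,z)-P_x(k,0)-P_x(k-s,0)
  =2\operatorname{Re}\bigl(\hat x[k]\,\overline{z\,\hat x[k-s]}\bigr).
\]
If $\hat x$ has no zeros, then
$\hat x[k]/\hat x[k-s]=(\ell(1)-i\ell(-i))/(2P_x(k-s,0))$. When
$\gcd(s,n)=1$, starting from $|\hat x[0]|$ and multiplying these ratios
along $s,2s,\ldots$ gives $\hat x$ up to global phase.

\paragraph{The log-det theorem.}
The one remaining theorem of \cite{CESV}, Theorem 2.1, is independent of
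the above and follows from an elementary inequality. Suppose the
measurements $|a_j^*x|^2$ determine every $x$ up to global phase, and
put $A_j=a_ja_j^*$. Take $R=(\sum_jA_j)^{1/2}$; if $I$ is in the span of
the $A_j$, one may also take $R=I$. The theorem says that for every
$\varepsilon>0$, the matrix $xx^*$ uniquely minimizes
$\log\det(\varepsilon I+RXR)$ among all $X\succeq0$ with
$\trace(A_jX)=|a_j^*x|^2$ for all $j$.

To see this, note that $R$ is invertible, since a vector in its kernel
has the same data as $0$. Also, $\tau=\trace(RXR)$ is fixed by the
constraints, since $R^2$ is in the span of the $A_j$. If
$\lambda_1,\ldots,\lambda_n\ge0$ are the eigenvalues of $RXR$, expanding
the product gives
\[
  \det(I+\varepsilon^{-1}RXR)=\prod_{l}(1+\lambda_l/\varepsilon)
  \ge1+\tau/\varepsilon .
\]
Equality holds exactly when $X$ has rank at most one, which by
hypothesis means $X=xx^*$.

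\section{Discussion}

The dark illumination depends on the unknown signal and on the pixel.
This does no harm, since it is never physically applied: its outcome is
fixed by the three recorded patterns. The only property of $1$ and $-i$
used in Section \ref{sec:proof} is that they span $\C$ over $\R$, so any
other real basis of $\C$ gives the same uniqueness results. The argument
concerns exact data. For noisy data one needs a quantitative form of
connectivity, such as the spectral gap used in \cite{DJ}.

\begin{small}
\begin{thebibliography}{99}

\bibitem{ABFM} B.~Alexeev, A.~S. Bandeira, M.~Fickus and D.~G. Mixon.
Phase retrieval with polarization. arXiv:1210.7752, 2012.

\bibitem{BDK} C.~H. Baldwin, I.~H. Deutsch and A.~Kalev.
Strictly-complete measurements for bounded-rank quantum-state
tomography. arXiv:1605.02109, 2016.

\bibitem{Beinert} R.~Beinert. One-dimensional phase retrieval with
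additional interference measurements. arXiv:1604.04489, 2016.

\bibitem{CESV} E.~J. Cand\`es, Y.~C. Eldar, T.~Strohmer and
V.~Voroninski. Phase retrieval via matrix completion. {\em SIAM J.
Imaging Sci.}, 6(1):199--225, 2013. Statements and numbering refer to
the 2011 version, arXiv:1109.0573.

\bibitem{CFL} P.~Chen, A.~Fannjiang and G.~Liu. Phase retrieval by
linear algebra. arXiv:1607.07484, 2016.

\bibitem{CDDL} C.~Cheng, I.~Daubechies, N.~Dym and J.~Lu. Stable phase
retrieval from locally stable and conditionally connected measurements.
arXiv:2006.11709, 2020.

\bibitem{CGT} R.~Connelly, S.~J. Gortler and L.~Theran. Global rigidity
of complete bipartite graphs. arXiv:2105.01389, 2021.

\bibitem{DJ} L.~Demanet and V.~Jugnon. Convex recovery from
interferometric measurements. arXiv:1307.6864, 2013.

\bibitem{JLZ} X.~Ji, X.~Liu and B.~Zhang. Target reconstruction with a
reference point scatterer using phaseless far field patterns.
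arXiv:1805.08035, 2018.

\bibitem{NYCS} S.~X.-Y. Ni, M.-C. Yue, K.-F. Cheung and A.~M.-C. So.
Phase retrieval via sensor network localization. arXiv:1803.07818, 2018.

\bibitem{PYB} V.~Pohl, F.~Yang and H.~Boche. Phase retrieval from
low-rate samples. arXiv:1311.7045, 2013.

\bibitem{SJH} F.~Salehi, K.~Jaganathan and B.~Hassibi. Multiple
illumination phaseless super-resolution (MIPS) with applications to
phaseless DOA estimation and diffraction imaging. arXiv:1701.03515,
2017.

\end{thebibliography}
\end{small}

\end{document}
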